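# Cluster S-SOS: A Convergence Dichotomy for Lattice Problems with Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic sum-of-squares (S-SOS) bounds the expected minimum of a random polynomial by semidefinite programming. For large problems, the certificate is restricted to clusters of nearby variables. We determine when this restriction is accurate for translation-invariant, finite-range trigonometric polynomials on periodic lattices with independent Gaussian linear fields. The variables may be continuous angles or roots of unity, and we assume neither convexity nor weak coupling.

Every such model has one of two behaviors. In the first, the influence of boundary conditions on the minimizer decays at a stretched-exponential rate. The S-SOS error per site is then stretched-exponentially small in the cluster radius $L$, uniformly in the system size, up to a term $\mathrm{poly}(L)/t$ from the degree $t$. In the second, boundary influence stays above a power law. On large lattices, every lower bound built from clusters of radius $L$ then has error at least a power of $1/L$, however it is certified. The first case always holds at strong noise, and at every noise level for the planar random-field Ising model. The second holds for that model at weak noise in dimension three and higher.

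## 1 Introduction

Many optimization problems have random data, and one wants the optimal value averaged over that data. Local solvers applied to samples give estimates from above. Sum-of-squares (SOS) methods give guarantees from below.

The construction is as follows. Given a polynomial $f(x,\omega)$ with variables $x$ and random parameters $\omega$, look for a polynomial $c(\omega)$ such that $f-c$ is a sum of squares. Then $c$ lies below $c^*(\omega)=\min_x f(x,\omega)$, and maximizing $\mathbb E c$ at a fixed degree is a semidefinite program (SDP). This is Lasserre's joint+marginal hierarchy [2]. Zhu, Oster and Khoo [1] study it under the name S-SOS and state an error bound $O(\ln s/s)$ at degree $2s$, for compact noise and with constants that depend on the dimensions.

To reach larger problems, they propose a *cluster basis*, which keeps interactions among nearby variables and discards the rest. The motivation is the physical expectation that distant variables are weakly correlated. They give no error bound for this basis, and they name scaling to many variables as an open problem.

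Two questions follow. Does weak correlation in the *minimizer* produce an accurate local *certificate*? And can the cluster basis converge quickly for any other reason? For lattice problems with Gaussian fields, we show that the answers are yes and no.

**Contributions and outline.** Our main result is a dichotomy for translation-invariant, finite-range models with independent Gaussian linear fields (Theorem 2.1). Taking the degree to infinity, cluster S-SOS converges faster than every power of the cluster radius, uniformly in the system size, if and only if boundary influence on ground states decays faster than every power. When this happens, both rates are at least stretched exponential.

Section 2 formulates the hierarchy and reduces the theorem to four propositions. Section 3 treats strong noise, the random-field Ising model, and the recovery of moments of the minimizer. Related work and complete proofs are in the appendix.

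## 2 Stochastic sum-of-squares on a lattice

### 2.1 Notation

Let $V=(\mathbb Z/N\mathbb Z)^D$ with the sup-distance, and let $n=N^D$. Write $\Lambda_r(v)$ for the box of integer radius $r$ around $v$, and $\Lambda_r=\Lambda_r(0)$.

Let $S_0\subset\mathbb R^2$ be the unit circle or a finite group of roots of unity. Each site carries a *spin* $x_v\in S=S_0^k\subset\mathbb R^{2k}$. Polynomials in the spins are thus trigonometric polynomials in their angles. We write $\mathbf 1$ for the configuration with all angles zero.

Fix a finite set $I\ni0$ of diameter at most $\rho$, where $\rho\geq1$, and a real polynomial $\Phi$ in the spins of $I$. Let $\Phi_v$ be its translate, and call $I_v=v+I$ its *support*. The objective is

$$
f(x,\omega)=\sum_{v\in V}\Phi_v(x)-\sum_{v\in V}\omega_v\cdot x_v,\qquad \omega_v\sim\mathcal N(0,\sigma^2\mathrm{Id}_{2k})\text{ independent},\quad\sigma>0. \tag{1}
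$$

We often omit $\omega$ from the notation. The minimum is $c^*(\omega)$, and the minimizer $x^*(\omega)$ is almost surely unique (Appendix A.2).

Unless stated otherwise, constants $C$ and the meaning of "large" depend only on $D,S,\Phi,\sigma$. They never depend on $N$.

### 2.2 Formulation of the cluster hierarchy

#### 2.2.1 Primal: a local lower-bounding function

Let $m_v$ list the monomials in the variables of $\Lambda_L(v)$ that have degree at most $t$ in each angle and each noise coordinate. The primal SDP of radius $L$ and degree $t$ is

$$
p^*_{L,t}=\sup_{c,\;W_v\succcurlyeq0}\ \mathbb E\,c(\omega)\qquad\text{s.t.}\qquad f(x,\omega)-c(\omega)=\sum_{v}m_v^TW_vm_v , \tag{2}
$$

where $c$ is a polynomial. Its error per site is

$$
\varepsilon_N(L,t)=\frac{\mathbb Ec^*-p^*_{L,t}}{n}\ge0 .
$$

We compare (2) with two notions that do not involve polynomials.

A **local lower bound of radius $L$** is a function $c=\sum_vc_v\le c^*$, where $c_v$ is a continuous function of the noise in $\Lambda_L(v)$. Every feasible $c$ in (2) has this form, as one sees by fixing $x$. The same is true for a single large Gram matrix whose nonzero entries only pair monomials from a common box of radius $L$.

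A **local certificate of radius $L$** is an identity

$$
f(x,\omega)-c(\omega)=\sum_vg_v(x,\omega),\qquad 0\le g_v\le C\sum_{u\in\Lambda_L(v)}(1+|\omega_u|), \tag{3}
$$

where $g_v$ is measurable, continuous in $x$, and depends only on the variables of $\Lambda_L(v)$.

#### 2.2.2 Dual: a local pseudo-expectation

A *pseudo-expectation* is a linear functional $\widetilde{\mathbb E}$ on the span of the entries of the matrices $m_vm_v^T$. It must satisfy $\widetilde{\mathbb E}[m_vm_v^T]\succcurlyeq0$ and agree with $\mathbb E$ on functions of $\omega$ alone. The dual SDP minimizes $\widetilde{\mathbb E}f$.

Every pseudo-expectation has $\widetilde{\mathbb E}f\ge p^*_{L,t}$. The dual value is at most $\mathbb Ec^*$, because the law of $(x^*(\omega),\omega)$ is feasible.

### 2.3 Boundary influence

A configuration $x$ is a *ground state in $\Lambda$* if no change of the spins in $\Lambda$ lowers $f$. Define

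$$
\delta_r(v)=\max\{|x_v-x'_v|:\ x,x'\text{ are ground states in }\Lambda_r(v)\},\qquad \alpha(r)=\mathbb E\,\delta_r(0).
$$

The spins outside the box are arbitrary, so $\delta_r(v)$ measures the largest effect that boundary conditions can have at the center. It depends only on the noise in $\Lambda_r(v)$. Its law does not depend on $N$ once $N>2r+4\rho+1$, and $\alpha(r)$ denotes the mean under this law.

### 2.4 Convergence of cluster S-SOS

**Theorem 2.1 (Dichotomy).** *Consider the model (1), and set $\kappa=1/(50D)$ and $\beta=11000D^2$. Exactly one of the following holds.*

**(I)** *We have $\alpha(r)\le\exp(-r^{1/5})$ for all large $r$. For all large $L$, all $t\ge L^{2D}$ and all $N\ge5L$,*

$$
\varepsilon_N(L,t)\le\exp(-L^{\kappa})+\frac{CL^{2D}}{t}.
$$

**(II)** *We have $\alpha(r)>r^{-304D}$ for all large $r$. For all large $L$ and all $N\ge5L^{9D}$, every local lower bound $c$ of radius $L$ satisfies*

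$$
\frac{\mathbb E(c^*-c)}{n}\ge L^{-\beta}.
$$

*In particular, $\varepsilon_N(L,t)\ge L^{-\beta}$ for every $t$.*

*In both cases, $\varepsilon_N(L,t)\le C/L+CL^{2D}/t$ for large $L$, $t\ge L^{2D}$ and $N\ge5L$.*

The blocks in (2) have size $t^{O(L^D)}$. In case (I), error $\varepsilon$ per site is therefore reached with blocks of size $\exp(\mathrm{polylog}(1/\varepsilon))$. In case (II), on large lattices, the blocks must have size $\exp(\varepsilon^{-\Omega(1)})$.

The theorem rests on four propositions, proved in Appendices A.3–A.6.

**Proposition 2.2 (Decay at one scale suffices).** *There is $r_0$, depending only on $D,S,\Phi$ and $\min(\sigma,1)$, with the following property. If $\alpha(r)\le r^{-304D}$ for one $r\ge r_0$ with $r^{8D}\ge\sigma$, then $\alpha(R)\le\exp(-R^{1/5})$ for all $R\ge9r^2$.*

**Proposition 2.3 (Decay gives a certificate).** *Suppose $\alpha(r)\le\exp(-r^{1/5})$ for all large $r$. For large $L$ and $N\ge5L$, there is a local certificate of radius $L$ with $\mathbb E(c^*-c)\le n\exp(-L^{1/(45D)})$.*

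**Proposition 2.4 (A certificate gives a sum of squares).** *For large $L$, $N\ge5L$ and $t\ge L^{2D}$, every local certificate (3) gives*

$$
p^*_{L,t}\ge\mathbb Ec-CnL^{2D}/t .
$$

*The constants are uniform when the constant in (3) is fixed and $\Phi$ ranges over a bounded set of polynomials of fixed degree and support.*

**Proposition 2.5 (An accurate lower bound forces decay).** *Let $L$ be large and $N\ge5L^{9D}$. If a local lower bound of radius $L$ has $\mathbb E(c^*-c)\le\varepsilon n$, then*

$$
\alpha(L^{9D})^4\le C\big(L^{18D^2}\varepsilon+e^{-L}\big).
$$

*Proof of Theorem 2.1.* The two conditions on $\alpha$ exclude each other, and Proposition 2.2 shows that one of them holds. In case (I), combine Propositions 2.3 and 2.4. In case (II), the left side in Proposition 2.5 exceeds $L^{-10944D^2}$, which gives $\varepsilon\ge L^{-\beta}$ for large $L$.

For the last assertion, tile $V$ by boxes with sides between $\lfloor L/2\rfloor$ and $L$. At most $Cn/L$ supports meet more than one box. For each box, add the terms of $f$ that lie inside it and subtract the minimum of this sum. To each remaining $\Phi_v$, add $\|\Phi\|_\infty$. This is a local certificate. Evaluating $f$ at the boxwise minimizers gives $c^*-c\le Cn/L$. Now apply Proposition 2.4. ∎

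## 3 Applications

### 3.1 Strong noise

**Corollary 3.1.** *For every $D,S,\Phi$ there is $\sigma_0$ such that model (1) is in case (I) whenever $\sigma\ge\sigma_0$.*

The threshold is independent of the system size. This matters because a large system always has sites with weak fields, where the local problem may have competing minima. The proof is in Appendix A.7.

### 3.2 The random-field Ising model

Take $S=\{\pm1\}$ and $\Phi=-\sum_{i=1}^Dx_0x_{e_i}$. Only the first coordinate of $\omega_v$ enters $f$. Ground states are monotone in the boundary condition. Hence $\alpha(r)$ is twice the probability that the ground states in $\Lambda_r$ with all-plus and all-minus boundary conditions differ at the origin.

Two results about this probability are known.

- For $D=2$ and every $\sigma>0$, it decays exponentially in $r$ [14, 15].
- For $D\ge3$ and small $\sigma$, it is bounded away from zero uniformly in $r$ [16, 17].

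Theorem 2.1 turns them into statements about the SDP.

**Corollary 3.2.** *The Gaussian random-field Ising model is in case (I) for $D=2$ and every $\sigma>0$. For $D\ge3$, it is in case (II) for small $\sigma$ and in case (I) for large $\sigma$.*

Each instance of this model is a minimum-cut problem. Slow convergence of the cluster hierarchy can thus occur even when every instance is easy.

### 3.3 Solution extraction

The dual SDP is used in [1] to estimate means and variances of the minimizer. In case (I), spatial averages of its local moments are accurate.

**Corollary 3.3.** *Assume case (I). Let $\Psi$ be a polynomial in finitely many spins, with translates $\Psi_v$. For large $L$, $t\ge L^{3D}$ and $N\ge5L$, every pseudo-expectation with $\widetilde{\mathbb E}f\le\mathbb Ec^*$ satisfies*

$$
\Big|\frac1n\sum_v\widetilde{\mathbb E}\Psi_v-\mathbb E\Psi(x^*)\Big|\le C\Big(\exp(-L^\kappa)+\frac{L^{3D}}t\Big)^{1/3}.
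$$

*Here $C$ and the threshold for $L$ also depend on $\Psi$.*

This applies to every dual optimizer. The proof is in Appendix A.7.

## 4 Discussion

For the models (1), the physical assumption behind the cluster basis is both necessary and sufficient for superpolynomial convergence. The random field drives the necessity. The dependence of an accurate local bound on $\omega_v$ singles out one value of the spin $x_v$, and every departure from that value costs energy. A distant boundary cannot pay this cost throughout a large box.

The result has several limits. We have not optimized the exponents, and we do not prove a purely exponential rate in case (I). The lower bound in case (II) concerns clusters of bounded radius, so it does not cover bases that couple a few variables over arbitrary distances. Whether such bases restore fast convergence in ordered phases is a natural next question. Finally, the proofs use the independent linear fields and the lattice geometry. They do not cover the sensor network model of [1], where the noise enters through distances.

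## References

1. R. L. Zhu, M. Oster, Y. Khoo. S-SOS: Stochastic sum-of-squares for parametric polynomial optimization. arXiv:2406.08954, 2024.
2. J. B. Lasserre. A "joint+marginal" approach to parametric polynomial optimization. *SIAM J. Optim.* 20, 2010.
3. K. Fang, H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.* 190, 2021.
4. F. Bach, A. Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. *SIAM J. Optim.* 33, 2023.
5. A. Taveira Blomenhofer et al. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.
6. H. Waki, S. Kim, M. Kojima, M. Muramatsu. Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity. *SIAM J. Optim.* 17, 2006.
7. M. Korda, V. Magron, R. Ríos-Zertuche. Convergence rates for sums-of-squares hierarchies with correlative sparsity. *Math. Program.*, 2025.
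8. R. Kühn. Equilibrium ensemble approach to disordered systems I: General theory, exact results. arXiv:cond-mat/9506028, 1995.
9. Y. Önder, M. G. Scheer, M. Cho, E. Khalaf. Bootstrapping disordered quantum systems. arXiv:2609.20916, 2026.
10. M. Cho, Y. Önder, E. Khalaf, M. G. Scheer. Bootstrapping classical systems with quenched disorder. arXiv:2609.20927, 2026.
11. S.-K. Lin, R. Rivera Cardoso, R. Bondesan. Local relaxation hierarchies for quantum ground state energies: Convergence guarantees and message passing algorithms. arXiv:2609.40336, 2026.
12. P. W. Anderson. Limits on the energy of the antiferromagnetic ground state. *Phys. Rev.* 83, 1951.
13. W. Holsztyński, J. Slawny. Peierls condition and number of ground states. *Comm. Math. Phys.* 61, 1978.
14. J. Ding, J. Xia. Exponential decay of correlations in the two-dimensional random field Ising model. *Invent. Math.* 224, 2021.
15. M. Aizenman, M. Harel, R. Peled. Exponential decay of correlations in the 2D random field Ising model. *J. Stat. Phys.* 180, 2020.
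16. J. Z. Imbrie. The ground state of the three-dimensional random-field Ising model. *Comm. Math. Phys.* 98, 1985.
17. J. Ding, Z. Zhuang. Long range order for random field Ising and Potts models. *Comm. Pure Appl. Math.* 77, 2024.
18. D. Gamarnik, D. A. Goldberg, T. Weber. Correlation decay in random decision networks. *Math. Oper. Res.* 39, 2014.
19. J. Fröhlich, T. Spencer. Absence of diffusion in the Anderson tight binding model for large disorder or low energy. *Comm. Math. Phys.* 88, 1983.
20. H. von Dreifus, A. Klein. A new proof of localization in the Anderson tight binding model. *Comm. Math. Phys.* 124, 1989.
21. K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.
22. G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.

## A Appendix

### A.1 Related work

**SOS convergence rates.** Kernel methods give quadratic rates on the sphere and the torus [3, 4]. Optimal worst-case rates for deterministic problems have recently been announced in [5]. These results fix the number of variables. The block form of (2) is that of correlative sparsity [6]. The rates in [7] assume the running intersection property, which clusters of bounded size cannot have on large lattices with $D\ge2$.

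**Local relaxations and disorder.** Lower bounds obtained by matching moments of the disorder appear in [8]. Convex bootstraps for quenched averages are developed in [9, 10], and [11] gives convergence guarantees for local relaxations of quantum ground-state energies. Correlation decay is used in [18] to construct near-optimal solutions. We know of no earlier equivalence between fast convergence of such a hierarchy and decay of boundary influence.

**Techniques used here.** The $C/L$ bound is Anderson's block argument [12]. Local certificates are random, approximate versions of the $m$-potentials of [13]. Lemma A.1 is a continuous form of the isolation lemma [21], proved with Minty's parametrization [22]. Proposition 2.2 follows the pattern of multiscale analysis [19, 20]; for the random-field Ising model, fast power laws are upgraded to exponential decay in [14, 15]. Proposition 2.4 adapts the squared-kernel method [3, 4], and Proposition 2.5 ends with the hole-filling iteration from elliptic regularity theory.

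### A.2 Three lemmas

Let $\psi:S\to\mathbb R$ be lower semicontinuous. Call $a\in\mathbb R^{2k}$ *$\eta$-stiff for $\psi$* if some $z^*\in S$ satisfies

$$
\psi(z)-a\cdot z\ \ge\ \psi(z^*)-a\cdot z^*+\eta|z-z^*|^2\qquad\text{for all }z\in S .
$$

**Lemma A.1 (Isolation).** *For fixed $\psi$, the field $\omega_v$ fails to be $\eta$-stiff with probability at most $C\eta/\sigma$, where $C$ depends only on $k$.*

*Proof.* We may assume $\eta\le\sigma$. Let $Z(b)$ be the nonempty set of minimizers of $\psi(z)-b\cdot z$. Since $S$ lies on a sphere, $|z-z^*|^2=2z^*\cdot(z^*-z)$. The stiff fields therefore form the closed set

$$
G=\{b+2\eta z:\ b\in\mathbb R^{2k},\ z\in Z(b)\}.
$$

For $z\in Z(b)$ and $z'\in Z(b')$, adding the two optimality inequalities gives $(b-b')\cdot(z-z')\ge0$. Thus $b+2\eta z\mapsto b$ is a well-defined 1-Lipschitz map from $G$ onto $\mathbb R^{2k}$. It moves each point by $2\eta\sqrt k$. If $p$ is the density of $\omega_v$, the area formula gives

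$$
1\le\int_Gp(b(a))\,da\le\mathbb P(G)+\int\sup_{|u|\le2\eta\sqrt k}|p(a+u)-p(a)|\,da\le\mathbb P(G)+C\eta/\sigma.\qquad∎
$$

For $v\in\Lambda$ and a configuration $\tau$, put

$$
\psi_v^{\Lambda,\tau}(z)=\min\{f(x)+\omega_v\cdot z:\ x_v=z,\ x=\tau\text{ outside }\Lambda\}.
$$

This function does not depend on $\omega_v$, so Lemma A.1 applies conditionally on the other fields. We call $v$ *$\eta$-stiff in $\Lambda$* if $\omega_v$ is $\eta$-stiff for $\psi_v^{\Lambda,\mathbf 1}$. This event depends only on the noise in $\Lambda$.

The *reference state* of $\Lambda$ is a ground state $y$ in $\Lambda$ that equals $\mathbf 1$ outside $\Lambda$, chosen as a semialgebraic function of the noise in $\Lambda$. If $v$ is $\eta$-stiff in $\Lambda$, then

$$
f(x)-f(y)\ge\eta|x_v-y_v|^2\qquad\text{whenever }x=\mathbf 1\text{ outside }\Lambda. \tag{4}
$$

Taking $\Lambda=V$ and $\eta\to0$ shows that $x^*$ is almost surely unique.

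Next, write $[x|y]_A$ for the configuration equal to $x$ on $A$ and to $y$ elsewhere. Let $\partial A$ be the union of the supports that meet both $A$ and its complement.

**Lemma A.2 (Splitting).** *There is a constant $J$ with the following property. For any configurations $x,y$ and any partition $\mathcal P$ of $V$,*

$$
f(x)-f(y)=\sum_{A\in\mathcal P}\big(f([x|y]_A)-f(y)\big)+\sum_v\mathrm{err}_v .
$$

*Here $\mathrm{err}_v$ depends only on the restrictions of $x,y,\mathcal P$ to $I_v$. It vanishes if $I_v$ lies in one cell, and always $|\mathrm{err}_v|\le J\sum_{u\in I_v}|x_u-y_u|^2$. In particular, if $x$ is a ground state in $A$, then*

$$
f([x|y]_A)-f(y)\le C\sum_{u\in\partial A}|x_u-y_u|^2 . \tag{5}
$$

*The constants do not depend on $\sigma$.*

*Proof.* The field terms split exactly, so we take

$$
\mathrm{err}_v=\Phi_v(x)-\Phi_v(y)-\sum_A\big(\Phi_v([x|y]_A)-\Phi_v(y)\big).
$$

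The linear terms of the Taylor expansions at $y$ cancel, which gives the bound. For (5), use the partition $\{A,A^c\}$ and the inequality $f([x|y]_{A^c})\ge f(x)$. ∎

Suppose finally that some sites are labeled *soft*. The *islands* are the cells of the finest partition in which every support containing a soft site lies in one cell. If $A$ is a union of islands, then $\partial A$ contains no soft site.

**Lemma A.3 (Islands are small).** *Let $\ell$ be large. Suppose that each site $v$ is soft with probability at most $\ell^{-3D}$, and that this event depends only on the noise in $\Lambda_\ell(v)$. Then the island of a given site has diameter greater than $20\ell^2$ with probability at most $e^{-\ell}$.*

*Proof.* If the island of $v$ is this large, it leaves $\Lambda_{10\ell^2}(v)$. There is then a sequence of soft sites, with steps at most $2\rho$, from within distance $\rho$ of $v$ to beyond distance $10\ell^2-\rho$.

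For $j=1,\dots,\ell$, choose one of them whose distance from $v$ lies in $[5j\ell,5j\ell+2\rho]$. These sites are more than $2\ell$ apart. The labels of any fixed sites with this separation are independent. A union bound gives probability at most $(|\Lambda_{10\ell^2}|\,\ell^{-3D})^\ell\le e^{-\ell}$. ∎

### A.3 Proof of Proposition 2.2

In this subsection, constants depend on $\sigma$ only through $\min(\sigma,1)$, and $N$ is large enough to contain all boxes used.

Call $v$ *$\ell$-contracting* if all ground states $x,x'$ in $\Lambda_\ell(v)$ satisfy

$$
|x_v-x'_v|\le\tfrac12\max_{u\in\Lambda_\ell(v)}|x_u-x'_u| .
$$

This event depends only on the noise in $\Lambda_\ell(v)$.

**Lemma A.4.** *Let $R$ be large and $\rho\le\ell\le\sqrt R$. If a site fails to be $\ell$-contracting with probability at most $R^{-2D}$, then $\alpha(R)\le\exp(-R^{1/5})$.*

*Proof.* Set $K=\lceil R^{1/4}\rceil$ and $w=\lfloor R/(2K+2)\rfloor$. Consider the annuli

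$$
\{v:\ 2jw\le|v|_\infty\le(2j+1)w\},\qquad j=1,\dots,K.
$$

They are more than $2\ell$ apart, and their $\ell$-neighborhoods lie in $\Lambda_R$. Each contains a non-contracting site with probability at most $1/e$. By independence, with probability at least $1-e^{-K}$ some annulus consists entirely of contracting sites.

On this event, let $A$ be the box bounded by the middle of that annulus. Let $y$ be the reference state of $\Lambda_R$, and let $x$ be any ground state in $\Lambda_R$. Starting from a site of $\partial A$, the contraction inequality can be iterated at least $w/(3\ell)\ge R^{1/4}/10$ times. By (5),

$$
f([x|y]_A)-f(y)\le\xi:=CR^D4^{-R^{1/4}/10}.
$$

Except with probability $C\sqrt\xi$, the origin is $\sqrt\xi$-stiff in $\Lambda_R$. Then (4) gives $|x_0-y_0|\le\xi^{1/4}$ for all such $x$. Hence $\alpha(R)\le C(e^{-K}+\xi^{1/4})$, which proves the claim. ∎

**Lemma A.5.** *Let $r$ be large, with $\sigma\le r^{8D}$ and $\alpha(r)\le r^{-304D}$. Then the origin fails to be $3r$-contracting with probability at most $r^{-12D}$.*

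*Proof.* Put $Z=r^{16D}$, so that $\alpha(r)\le Z^{-19}$ and $\sigma^2\le Z$. By Markov's inequality and Lemma A.1, the following hold for all $v\in\Lambda_{2r}$, except with probability $Cr^D/Z\le r^{-12D}$:

$$
|\omega_v|\le Z,\qquad \delta_r(v)\le Z^{-18},\qquad v\text{ is }Z^{-1}\text{-stiff in }\Lambda_{3r}.
$$

Assume these conditions, and let $y$ be the reference state of $\Lambda_{3r}$. Every ground state in $\Lambda_{3r}$ is within $Z^{-18}$ of $y$ at each site of $\Lambda_{2r}$. If $S$ is finite, it equals $y$ there, and we are done.

Now let $S_0$ be the circle. Let $\theta$ and $\tau$ be the vectors of angular displacements from $y$ on $\Lambda_r$ and on $\Lambda_{r+\rho}\setminus\Lambda_r$, with entries in $[-\pi,\pi]$. Let $F(\theta,\tau)$ be the sum of the terms of $f$ that involve $\Lambda_r$. Its derivatives of orders one to three have Euclidean operator norm at most $Z^2$. By (4),

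$$
F(\theta,0)-F(0,0)\ge Z^{-2}|\theta|^2 .
$$

Thus $\partial_\theta^2F(0,0)\succcurlyeq2Z^{-2}\mathrm{Id}$, and $\partial^2_\theta F\succcurlyeq Z^{-2}\mathrm{Id}$ whenever $|\theta|,|\tau|\le Z^{-5}$. Moreover, any global minimizer $\theta$ of $F(\cdot,\tau)$ satisfies

$$
Z^{-2}|\theta|^2\le F(\theta,\tau)-F(0,\tau)+Z^2|\theta||\tau|\le Z^2|\theta||\tau| .
$$

For $|\tau|\le Z^{-10}$, every minimizer therefore has $|\theta|\le Z^{-6}$ and lies in the region of strong convexity. So the minimizer $\theta(\tau)$ is unique. The implicit function theorem gives

$$
\|\theta'\|\le Z^4,\qquad \|\theta''\|\le Z^4(1+Z^4)^2\le Z^{13}.
$$

The pair $(\theta(\tau),\tau)$ describes a ground state in $\Lambda_r$. Since $\delta_r(0)\le Z^{-18}$, its component at the origin obeys $|\theta_0(\tau)|\le2Z^{-18}$. Taylor's formula with step $Z^{-15}$ now gives, for $|\tau|\le Z^{-11}$,

$$
\|\theta_0'(\tau)\|\le4Z^{-3}+\tfrac12Z^{-2}\le Z^{-2}.
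$$

Any two ground states $x,x'$ in $\Lambda_{3r}$ have displacements $\tau,\tau'$ in this ball. Hence

$$
|x_0-x'_0|\le Z^{-2}|\tau-\tau'|\le\tfrac12\max_{u\in\Lambda_{3r}}|x_u-x'_u|.\qquad∎
$$

*Proof of Proposition 2.2.* The two lemmas give $\alpha(R)\le\exp(-R^{1/5})$ for $9r^2\le R\le r^6$. In particular, the hypothesis holds again at $9r^2$. Iterate with $r_{j+1}=9r_j^2$. The intervals $[9r_j^2,r_j^6]$ overlap and cover all $R\ge9r^2$. ∎

### A.4 Proof of Proposition 2.3

We approximate the minimizer locally, show that deviations from it cost energy, and use this cost to pay for cutting the lattice into cells. Set

$$
r=\lfloor(L/2)^{1/(8D)}\rfloor,\qquad M=r^{8D},\qquad \eta=r^{-4D},\qquad w=20r^2 .
$$

Let $z_v$ be the spin at $v$ of the reference state of $\Lambda_r(v)$. Then $|z_v-x^*_v|\le\delta_r(v)$. Call $v$ soft if it is not $\eta$-stiff in $\Lambda_r(v)$. Lemma A.3 applies with $\ell=r$.

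**Step 1: deviations cost energy under every boundary condition.** Write $\psi_\tau=\psi_v^{\Lambda_r(v),\tau}$ and

$$
s_v(\zeta)=\min_\tau\Big[\psi_\tau(\zeta)-\omega_v\cdot\zeta-\min_{\zeta'}\big(\psi_\tau(\zeta')-\omega_v\cdot\zeta'\big)\Big]\ge0 .
$$

Reoptimizing any configuration $x$ inside $\Lambda_r(v)$ lowers its energy by at least $s_v(x_v)$.

Let $\zeta_\tau(a)$ minimize $\psi_\tau(\zeta)-(\omega_v+a)\cdot\zeta$. By its optimality, the bracket above is at least $a\cdot(\zeta-\zeta_\tau(a))$. Let $\delta^a$ be the value of $\delta_r(v)$ when $\omega_v$ is replaced by $\omega_v+a$. Then $|\zeta_\tau(a)-\zeta_{\mathbf 1}(a)|\le\delta^a$.

Suppose $v$ is not soft. Stiffness and optimality give

$$
\eta|\zeta_{\mathbf 1}(a)-z_v|^2\le a\cdot(\zeta_{\mathbf 1}(a)-z_v),
$$

so $|\zeta_{\mathbf 1}(a)-z_v|\le|a|/\eta$. With $a_0=\eta(\zeta-z_v)/2$, we obtain

$$
s_v(\zeta)\ge a\cdot(\zeta-z_v)-\frac{|a|^2}\eta-|a|\delta^a=\frac\eta4|\zeta-z_v|^2-\frac{|a-a_0|^2}{\eta}-|a|\delta^a .
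$$

Average over the ball around $a_0$ of radius $\vartheta=\exp(-r^{1/5}/(4k+4))$, which lies in $\{|a|\le2\}$. This yields

$$
s_v(\zeta)\ge\frac\eta4|\zeta-z_v|^2-\xi_v,\qquad \xi_v:=\frac{\vartheta^2}\eta+C\vartheta^{-2k}\int_{|a|\le2}\delta^a\,da . \tag{6}
$$

Cauchy–Schwarz with the Gaussian likelihood ratio gives $\mathbb E\delta^a\le C\alpha(r)^{1/2}\le C\vartheta^{2k+2}$ for $|a|\le2$. Hence $\mathbb E\xi_v\le C\vartheta^2/\eta$.

**Step 2: partitions that avoid soft sites.** Fix an ordering of $V$. If the island of $v$ has diameter at most $w$, let $\pi(v)$ be its first site. Otherwise let $\pi(v)=v$. Then $\pi(v)$ is within distance $w$ of $v$ and depends only on the noise in $\Lambda_{2w}(v)$.

Fix a tiling of $V$ by a grid of boxes with sides between $M$ and $2M$. Write $\operatorname{avg}$ for the average over its $n$ translates. Each translate gives a partition into cells $A_Q=\pi^{-1}(Q)$, one for each box $Q$.

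Let $q_v$ be the fraction of these partitions that split $I_v$. The set $\pi(I_v)$ has diameter at most $3w$, so $q_v\le3Dw/M$. For large $r$, it follows that

$$
\lambda_u:=J\sum_{v:\,u\in I_v}q_v\ \le\ \frac{Cw}M\ \le\ \frac{\eta}{4(3r)^D}. \tag{7}
$$

If $u$ is soft and its island has diameter at most $w$, then $\pi$ is constant on every support containing $u$. In that case $\lambda_u=0$.

**Step 3: the certificate.** Put $d_u=|x_u-z_u|$ and

$$
F_Q(x)=f([x|z]_{A_Q})-f(z)-\sum_{u\in A_Q}\lambda_ud_u^2,\qquad c=f(z)+\operatorname{avg}\sum_Q\min_xF_Q .
$$

Averaging Lemma A.2 over the partitions gives the exact identity

$$
f-c=\operatorname{avg}\sum_Q\big(F_Q-\min_x F_Q\big)+\sum_v\Big(\operatorname{avg}\mathrm{err}_v+Jq_v\sum_{u\in I_v}d_u^2\Big). \tag{8}
$$

Every summand is nonnegative. Those in the second sum are bounded by $C$ and depend only on the variables of $\Lambda_{3w}(v)$. The function $F_Q$ depends only on the variables in the $4w$-neighborhood $Q^+$ of $Q$, and

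$$
|F_Q|\le C\sum_{u\in Q^+}(1+|\omega_u|). \tag{9}
$$

The set $Q^+$ lies within distance $2M\le L$ of a central site of $Q$. Grouping the terms of (8) by their central sites gives a local certificate of radius $L$.

**Step 4: its accuracy.** Let $A=A_Q$ and $\tilde x=[x|x^*]_A$. Replacing $z$ by $x^*$ shows that

$$
f([x|z]_A)-f(z)\ge f(\tilde x)-f(x^*)-C\sum_{u\in Q^+}(1+|\omega_u|)\delta_r(u).
$$

Divide $A$ into $(3r)^D$ classes according to local coordinates modulo $3r$. Within a class, no support meets two of the boxes $\Lambda_r(u)$. We can therefore reoptimize $\tilde x$ in all these boxes at once, and the gains add. The resulting energy is at least $f(x^*)$. Averaging over classes gives

$$
f(\tilde x)-f(x^*)\ge(3r)^{-D}\sum_{u\in A}s_u(x_u).
$$

Suppose every island meeting $Q^+$ has diameter at most $w$. Then soft sites of $A$ have $\lambda_u=0$, while (6) and (7) apply at the other sites. So

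$$
-\min_xF_Q\le\sum_{u\in Q^+}\big(\xi_u+C(1+|\omega_u|)\delta_r(u)\big).
$$

The supposition fails with probability at most $|Q^+|e^{-r}$. On that event we use (9). By Cauchy–Schwarz,

$$
\mathbb E\big[-\min_xF_Q\big]\le r^{C}\big(\vartheta^2+e^{-r/2}\big)\le\exp(-L^{1/(45D)})
$$

for large $L$. Finally, $f(z)\ge c^*$ and each tiling has at most $n$ boxes. ∎

### A.5 Proof of Proposition 2.4

Rescale the noise so that its coordinates have the standard Gaussian law $\gamma$. We also write $\gamma$ for its density. A cluster has $b=2k|\Lambda_L|\le C\sqrt t$ noise coordinates.

**Step 1: a kernel in one noise variable.** Choose a real even Schwartz function $\varphi_0$ with $\int\varphi_0^2=1$ and Fourier transform supported in $[-1,1]$. Set $\varphi(u)=\sqrt\Xi\,\varphi_0(\Xi u)$, where $\Xi=c_0\sqrt t$ and $c_0>0$ is a small absolute constant.

Let $j=\lfloor t/2\rfloor$. For $|a|\le e^t$, let $p_a$ be the Taylor polynomial of $\varphi(\cdot-a)$ at zero of degree $j-1$. For $|a|>e^t$, let $p_a=0$. Since $\|\varphi^{(j)}\|_\infty\le C\Xi^{j+1/2}$, for $|a|\le e^t$ and small enough $c_0$ we have

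$$
\|\varphi(\cdot-a)-p_a\|_{L^4(\gamma)}\le C\sqrt\Xi\,(C\Xi/\sqrt j)^j\le e^{-4t}.
$$

Also, $\|\varphi(\cdot-a)^2\|_{L^2(\gamma)}\le C\Xi(1+|a|)^{-4}$ for all $a$. Splitting the integral at $|a|=e^t$, we obtain for large $t$

$$
\int(1+|a|)\|\varphi(\cdot-a)^2-p_a^2\|_{L^2(\gamma)}\,da\le e^{-t},\qquad \int(1+|a|)\|\varphi(\cdot-a)^2\|_{L^2(\gamma)}\,da\le t. \tag{10}
$$

The density $\varphi^2$ is even and has width of order $t^{-1/2}$. A second-order Taylor expansion of $\gamma$, together with (10), gives

$$
\int(1+|a|)\,\big|\mathbb E_\gamma p_a^2-\gamma(a)\big|\,da\le C/t. \tag{11}
$$

**Step 2: smoothing the certificate.** Let $T$ act on each noise coordinate by convolution with $\varphi^2$. If $S_0$ is the circle, let it act on each angle by convolution with the Fejér kernel of degree $t$. If $S_0$ is finite, let it act as the identity on the spins. In both cases the spin kernel has degree at most $t$ and is a sum of squares of polynomials of degree at most $t$. In the finite case, this is because the indicator of a point is its own square.

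Define $P_v$ by the integral formula for $Tg_v$, with each factor $\varphi(\omega_i-a_i)^2$ for a coordinate in the cluster replaced by $p_{a_i}(\omega_i)^2$. Then $P_v$ has a positive semidefinite Gram matrix in the basis $m_v$, and has degree at most $t$ in each variable. Replacing the factors one at a time, (3) and (10) give

$$
\sup_x\|Tg_v-P_v\|_{L^2(\gamma^{\otimes b})}\le t^{Cb}e^{-t}. \tag{12}
$$

Let $\langle\cdot\rangle$ denote the average over uniform spins and Gaussian noise. In the same way, (3) and (11) give

$$
|\langle P_v\rangle-\langle g_v\rangle|\le Cb^2/t. \tag{13}
$$

Let $\Pi$ act on each noise coordinate as the orthogonal projection onto degree at most $t$ in $L^2(\mathcal N(0,\frac12))$. It fixes $Tf$ and $P_v$, and it introduces no new variables. Hence

$$
Tf-\Pi Tc=\sum_v(P_v+R_v),\qquad R_v=\Pi(Tg_v-P_v).
$$

The density of $\mathcal N(0,\frac12)$ is at most $\sqrt2\gamma$. So $R_v$ satisfies the bound (12), with a larger $C$, in $L^2(\mathcal N(0,\frac12)^{\otimes b})$.

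**Step 3: absorbing the remainder.** Let $h_j$ be the orthonormal Hermite polynomials for $\gamma$. The polynomials $h_j(\sqrt2\,u)$ are orthonormal for $\mathcal N(0,\frac12)$. The Hermite addition formula gives

$$
h_j(\sqrt2\,u)=\sum_{i=0}^j2^{-j/2}\binom ji^{1/2}h_i(u)h_{j-i}(u),
$$

and all these coefficients are at most one.

Expand $R_v$ in this orthonormal basis and in the real Fourier basis of the spins, then apply the formula. This writes $R_v$ as a combination of terms $\chi(x)H(\omega)H'(\omega)$ whose coefficients have total absolute value at most $t^{Cb}e^{-t}\le C/t$. Here $\chi$ is a product of sines and cosines in distinct angles, and $H,H'$ are products of the $h_i$ in distinct coordinates. All degrees are at most $t$, and $\mathbb EH^2=\mathbb EH'^2=1$. Now

$$
H^2+H'^2\pm2\chi HH'=(\chi H\pm H')^2+(1-\chi^2)H^2. \tag{14}
$$

Expanding a product of identities $\sin^2+\cos^2=1$ shows that $1-\chi^2$ is a sum of squares of trigonometric monomials of the same degrees as $\chi$.

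Thus there is a polynomial $U_v(\omega)$ with $\mathbb EU_v\le C/t$ such that both $U_v+R_v$ and $U_v-R_v$ are sums of squares in the basis $m_v$. In particular, $|\langle R_v\rangle|\le C/t$.

It remains to correct $f-Tf$. The noise convolution fixes linear functions, and the Fejér kernel changes each Fourier coefficient of $f$ by a relative amount $O(1/t)$. So $f-Tf$ is a sum of $O(n)$ local terms $\chi$ or $\chi\omega_i$, with coefficients $O(1/t)$. By (14), there is a polynomial $U(\omega)$ with $\mathbb EU\le Cn/t$ such that $f-Tf+U$ has the form of the right side of (2).

Consequently $c'=\Pi Tc-U-\sum_vU_v$ is feasible in (2), because

$$
f-c'=(f-Tf+U)+\sum_v(P_v+R_v+U_v).
$$

Apply $\langle\cdot\rangle$ to this identity and to (3). Using $\langle f-Tf\rangle=0$ and (13), we get $\mathbb Ec'\ge\mathbb Ec-Cnb^2/t$. ∎

### A.6 Proof of Proposition 2.5

Averaging $c$ over translations preserves all hypotheses, so assume that $c$ is translation invariant. Put $R=L^{9D}$, $b=(2L+1)^D$ and $G=f-c\ge0$.

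The function $G$ is a sum of terms of diameter at most $2L$. Changes of $(x,\omega)$ made in regions more than $2L$ apart therefore have additive effects on $G$.

**Step 1: little can be gained in one box, even by changing the noise.** Define

$$
\Delta=G(x^*,\omega)-\inf\{G(x',\omega'):\ (x',\omega')=(x^*,\omega)\text{ outside }\Lambda_R\}.
$$

There are at least $(N/10R)^D$ translates of $\Lambda_R$ at mutual distances greater than $2L$. Their values of $\Delta$ have the same law. Since $G\ge0$, these values sum to at most $G(x^*,\omega)=c^*-c$. Hence

$$
\mathbb E\Delta\le(10R)^D\varepsilon. \tag{15}
$$

**Step 2: the lower bound singles out a spin.** Let $\omega^{v\to a}$ be $\omega$ with $\omega_v$ replaced by $a$. Define

$$
s_v(z)=\sup_a\big[(a-\omega_v)\cdot z+c(\omega^{v\to a})-c(\omega)\big].
$$

This is the largest decrease of $G(x,\omega)$ obtainable by changing only $\omega_v$, when $x_v=z$. It is finite and nonnegative, and it depends only on the noise in $\Lambda_{2L}(v)$. Moreover,

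$$
s_v(z)=\psi(z)-\omega_v\cdot z-c(\omega),\qquad\psi(z)=\sup_a\big[a\cdot z+c(\omega^{v\to a})\big].
$$

The function $\psi$ is lower semicontinuous and does not depend on $\omega_v$. By Lemma A.1, $\omega_v$ is $\eta$-stiff for $\psi$ except with probability $C\eta$. This event is determined by $s_v$. When it occurs, $s_v(z)\ge\eta|z-z^*|^2$, and so

$$
s_v(z)+s_v(z')\ge\tfrac\eta2|z-z'|^2\qquad\text{for all }z,z'\in S. \tag{16}
$$

Set $\ell=2L$, $\eta=\ell^{-4D}$ and $w=20\ell^2$. Call $v$ soft if this stiffness fails. By Lemma A.3, all islands meeting $\Lambda_R$ have diameter at most $w$, except with probability $CR^De^{-2L}$.

**Step 3: bulk cost is bounded by boundary cost.** Let $\tilde x$ equal $x^*$ outside $\Lambda_R$. Divide $\Lambda_R$ into $b$ classes modulo $2L+1$. Changing all fields in one class can lower $G(\tilde x,\omega)$ by amounts approaching the sum of $s_v(\tilde x_v)$ over that class. The result is at least $G(x^*,\omega)-\Delta$. Summing over classes,

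$$
\sum_{v\in\Lambda_R}s_v(\tilde x_v)\le b\big(f(\tilde x)-f(x^*)+\Delta\big).
$$

Let $x$ be any ground state in $\Lambda_R$, and let $A\subset\Lambda_R$. Apply this inequality to $\tilde x=x^*$ and to $\tilde x=[x|x^*]_A$, and use (5). With $e_v=s_v(x_v)+s_v(x_v^*)$, we get

$$
\sum_{v\in A}e_v\le C_1b\Big(\sum_{u\in\partial A}|x_u-x_u^*|^2+\Delta\Big). \tag{17}
$$

**Step 4: iteration.** Assume that the islands meeting $\Lambda_R$ have diameter at most $w$. Put

$$
E_j=\sum_{v\in\Lambda_{3wj}}e_v,\qquad j_*=\lfloor R/3w\rfloor-1.
$$

For $0\le j\le j_*$, let $A$ be the union of the islands meeting $\Lambda_{3wj+w}$. Then $A\subset\Lambda_{3wj+2w}$. The set $\partial A$ lies in $\Lambda_{3w(j+1)}\setminus\Lambda_{3wj}$ and has no soft sites. With $K=2C_1b/\eta$, (16) and (17) give

$$
E_j\le K(E_{j+1}-E_j)+C_1b\Delta.
$$

Equivalently,

$$
E_j-C_1b\Delta\le\frac K{K+1}\,(E_{j+1}-C_1b\Delta).
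$$

Since the spins are bounded, (17) also gives $E_{j_*}-C_1b\Delta\le CbR^D$. Furthermore,

$$
\frac{j_*}{K+1}\ge \frac{L^{4D-2}}C\ge \frac{L^2}C.
$$

Thus $e_0=E_0\le C_1b\Delta+e^{-L}$, simultaneously for all ground states $x$ in $\Lambda_R$.

Apply (16) once more at the origin, now with an arbitrary parameter $\eta'>0$ in place of $\eta$. Taking account of the exceptional events and using (15),

$$
\alpha(R)^2\le\mathbb E\delta_R(0)^2\le C\Big(\eta'+R^De^{-2L}+\frac{R^{2D}\varepsilon+e^{-L}}{\eta'}\Big).
$$

The choice $\eta'=(R^{2D}\varepsilon+e^{-L})^{1/2}$ proves the proposition. ∎

### A.7 Proofs of the corollaries

*Proof of Corollary 3.1.* Let $\sigma\ge1$, and let $M$ be a large constant independent of $\sigma$. Apply Lemma A.1 with $\psi=0$. Except with probability $CM/\sigma$, there is $z^*$ with

$$
\omega_0\cdot(z^*-z)\ge M|z-z^*|^2\qquad\text{for all }z\in S.
$$

The interactions involving $x_0$ are bounded, so every ground state in $\Lambda_\rho$ has $|x_0-z^*|^2\le C/M$. For finite $S$, this forces $x_0=z^*$.

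For the circle, each of the $k$ planar components of $\omega_0$ has length at least $2M$. On the neighborhood of $z^*$ just obtained, the Hessian of $f$ in the angles of $x_0$ is therefore at least $(M-C)\,\mathrm{Id}$. Comparing the first-order conditions of two ground states gives

$$
|x_0-x_0'|\le \frac C{M-C}\max_{u\in\Lambda_\rho}|x_u-x'_u|.
$$

In both cases, a suitable fixed $M$ makes the origin $\rho$-contracting except with probability $C/\sigma$.

For large $\sigma$, Lemma A.4 now applies with $R=\lceil\sigma^{1/(3D)}\rceil$ and gives $\alpha(R)\le R^{-304D}$. Since $R^{8D}\ge\sigma$, Proposition 2.2 gives case (I). ∎

*Proof of Corollary 3.3.* Take the certificate of Proposition 2.3 with radius $\ell=\lfloor L/3\rfloor$, and write $\mathbb E(c^*-c)=\varepsilon n$. For large $L$, we have $L^D\varepsilon\le\exp(-L^\kappa)$. Set

$$
\eta=\big(\exp(-L^\kappa)+L^{3D}/t\big)^{1/3},\qquad s_v=\sum_{u\in\Lambda_\ell(v)}g_u .
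$$

The terms $g_u$ omitted from $s_v$ do not depend on $\omega_v$. So $s_v+\omega_v\cdot x_v+c$ does not depend on $\omega_v$. Apply Lemma A.1 to its minimum over all spins other than $x_v$. Except with probability $C\eta$, this gives a point $z_v\in S$ with

$$
s_v(x)\ge\eta|x_v-z_v|^2\qquad\text{for all }x.
$$

On the exceptional event, let $z_v$ be a fixed point of $S$. Both this event and $z_v$ depend only on the noise in $\Lambda_{2\ell}(v)$.

Let $e_v$ equal $\eta$, plus $\operatorname{diam}S$ on the exceptional event. Then $\mathbb Ee_v\le C\eta$ and $|x_v-z_v|\le e_v+\eta^{-2}s_v(x)$. If $I'$ is a nonempty finite set containing the sites on which $\Psi$ depends, it follows that

$$
|\Psi_v(x)-\Psi_v(z)|\le B_v(x):=C_2\sum_{u\in v+I'}\big(e_u+\eta^{-2}s_u(x)\big).
$$

Put $C_3=C_2|I'|$ and $\lambda=\eta^2/(C_3|\Lambda_\ell|)$. Then $\lambda\sum_vB_v=f-c+\lambda C_3\sum_ve_v$, and hence

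$$
f\pm\lambda\sum_v\Psi_v-\Big(c\pm\lambda\sum_v\Psi_v(z)-\lambda C_3\sum_ve_v\Big)=\lambda\sum_v\Big(B_v\pm\big(\Psi_v-\Psi_v(z)\big)\Big).
$$

This is a local certificate of radius $L$ for the interaction $\Phi\pm\lambda\Psi$, with a uniform constant in (3). Proposition 2.4, weak duality and $\widetilde{\mathbb E}f\le\mathbb Ec^*$ give

$$
\frac1n\Big|\sum_v\big(\widetilde{\mathbb E}\Psi_v-\mathbb E\Psi_v(z)\big)\Big|\le C\eta+\frac{\varepsilon+CL^{2D}/t}{\lambda}\le C\eta .
$$

Finally,

$$
\frac1n\sum_v\mathbb E|\Psi_v(x^*)-\Psi_v(z)|\le\frac1n\sum_v\mathbb EB_v(x^*)\le C\eta+\frac\varepsilon\lambda\le C\eta .
$$

Translation invariance gives $\mathbb E\Psi_v(x^*)=\mathbb E\Psi(x^*)$, which completes the proof. ∎
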